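# Optimal control of a nonlinear unsteady fluid-structure interaction problem with moving interface

Claude

*Autonomous unpublished manuscript*

**Abstract** We study optimal control of an incompressible Navier–Stokes fluid coupled across a moving interface to an undamped, strongly elliptic hyperelastic solid, in two and three dimensions. The reference interface is smooth and does not meet the outer boundary. The controls generate forces that are smooth in time and vanish to infinite order initially. On an arbitrary time interval, we prove that the controls admitting a regular state form an open set, on which the control to state mapping is infinitely differentiable. Along every regular state, however large, the adjoint system has a unique finite energy solution, and its coupling conditions have the same form as those of the state. This yields an optimality system and regularity for every local solution in that set. For a linearly elastic solid, we also cover forces that are only square integrable in time and act inside the solid through smooth profiles. Optimal controls exist, for example, if the zero control is admissible with a regular state and the control cost is sufficiently large.

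**Keywords** fluid-structure interaction, moving interface, hyperelasticity, optimal control, adjoint equation, Nash–Moser theorem

**Mathematics Subject Classification** 49K20, 74F10, 35R35, 58C15

## 1 Introduction

Gradient based algorithms for the optimization of fluid-structure interaction (FSI) obtain their derivatives from an adjoint system. In the models used in practice, a Navier–Stokes fluid interacts with a hyperelastic solid across an interface that moves with the solution. Adjoints for such models are derived formally or after discretization, see, e.g., [10, 12, 17, 23]. To justify them, one has to show that the state is differentiable with respect to the control and that the adjoint system is well posed.

Failer, Meidner, and Vexler [9] did this for the Stokes equations coupled to a wave equation across a fixed interface, as a step towards nonlinear models. They found a symmetric monolithic formulation whose adjoint is again an FSI problem, and they deduced optimality systems and $H^1$ regularity of optimal controls. See also [12, Appendix A]. Failer and Richter [10, Sections 2 and 3.3] point out that missing regularity results for the control to state mapping prevent such conclusions in the nonlinear case. They also note that in their arbitrary Lagrangian–Eulerian formulation the adjoint coupling conditions differ from those of the state.

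For stationary FSI, differentiability is proved in [14, 22]. For moving interfaces, local existence of strong solutions is known for linear [4, 6, 18] and quasilinear [7] solids. Existence of optimal controls is studied in [2], and the linearization at a steady state in [3]. The closest earlier result is due to Haubner, Ulbrich, and Ulbrich [13]. They prove Fréchet differentiability with respect to domain variations, locally in time and for a linearly elastic solid.

In this paper, we establish an optimality system for the fully nonlinear model. To our knowledge, it is the first rigorous one for an undamped hyperelastic solid with a moving interface. Under the assumptions stated below, we prove the following.

1. Every regular solution on $[0,T]$ persists on all of $[0,T]$ under small changes of the load and depends smoothly on them (Theorem 2.2). Neither $T$ nor the solution has to be small.
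2. Along every regular solution, the adjoint system is uniquely solvable. Adjoint velocity and adjoint traction are continuous across the interface (Theorem 3.2). Thus the structure found in [9] survives in the nonlinear model.
3. Every locally optimal control with a regular state satisfies a projection formula and has additional regularity (Theorems 3.3 and 3.4).

The classical implicit function theorem does not apply directly, because the quasilinear hyperbolic part loses derivatives. We describe both phases by one Lagrangian displacement, which makes the linearization symmetric up to lower order terms in the fluid. Its incompressibility constraint depends on time, and we remove this dependence by Kato's parallel transport [15, Chapter II, §4.2]. The key point is that the generator of this transport sees only the fluid, so viscosity controls the resulting errors. Spatial regularity then follows from an ordinary differential equation in a Banach space. We obtain tame estimates in a scale that counts only time derivatives, and we apply the Nash–Moser theorem [11] in that scale. The combination of time differentiation and elliptic regularity is used in [7, 8]. Nash–Moser methods are used for other free boundary problems in [16, 20].

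Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a smooth bounded domain and $I=(0,T)$. A nonempty smooth compact hypersurface $\Gamma_{\rm i}\subset\Omega$ without boundary separates a connected fluid domain $\Omega_{\rm f}$ from the solid $\Omega_{\rm s}$. For a displacement $u$ on $\Omega$, set
$$\eta=\mathrm{id}+u,\qquad F=\nabla\eta,\qquad v=\partial_tu .$$
The first Piola stress is $\sigma=\Psi'(F)$ in $\Omega_{\rm s}$ and
$$\sigma=\sigma_{\rm f}(F,\nabla v,p):=\big(\nu(\nabla vF^{-1}+F^{-T}\nabla v^T)-p\,\mathrm{Id}\big)\operatorname{cof}F\quad\text{in }\Omega_{\rm f}.$$
We consider
$$\min J(q,u):=\frac{\gamma_{\rm f}}2\int_I\|v-v_{\rm d}(t,\eta)\|^2_{L^2(\Omega_{\rm f})}dt+\frac{\gamma_{\rm s}}2\int_I\|u-u_{\rm d}\|^2_{L^2(\Omega_{\rm s})}dt+\frac\alpha2\|q\|_{L^2}^2$$
subject to $q_a\le q\le q_b$ and
$$\begin{cases}
\rho\,\partial_tv-\operatorname{div}\sigma=\ell[u]&\text{in }(\Omega_{\rm f}\cup\Omega_{\rm s})\times I,\\
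\det F=1&\text{in }\Omega_{\rm f}\times I,\\
u\text{ and }\sigma n\text{ are continuous}&\text{across }\Gamma_{\rm i}\times I,\\
u=0&\text{on }\partial\Omega\times I,\\
u(0)=u_0,\quad v(0)=v_0 .
\end{cases}\tag{1.1}$$
On $\Omega_{\rm f}$, these are the Navier–Stokes equations on the moving domain $\eta(t,\Omega_{\rm f})$ in material coordinates. The density $\rho$ equals positive constants $\rho_{\rm f},\rho_{\rm s}$ in the two phases, $\nu,\alpha>0$, and $\gamma_{\rm f},\gamma_{\rm s}\ge0$. A load $\ell=(f,m)$, which will depend on $q$, exerts the force
$$\ell[u]=f+1_{\rm f}\sum_{i=1}^Nm_i(t)\,h^i_{\rm f}\circ\eta .$$
Here $1_{\rm f}$ and $1_{\rm s}$ denote the indicator functions of the phases, and the $h_{\rm f}^i\in C^\infty(\mathbb R^d)^d$ are actuators fixed in physical space.

The stored energy $\Psi$ is smooth on an open set $\mathcal U\subset\mathbb R^{d\times d}$ and satisfies the Legendre–Hadamard condition
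$$\Psi''(F)(b\otimes n):(b\otimes n)>0\qquad\text{for }F\in\mathcal U,\ b,n\in\mathbb R^d\setminus\{0\}.\tag{1.2}$$
Examples are Hooke's law with $\mathcal U=\mathbb R^{d\times d}$, compressible neo-Hookean materials with convex volumetric energy and $\mathcal U=\{\det F>0\}$, and the St. Venant–Kirchhoff material on its domain of strong ellipticity.

We do not claim that every control has a regular state on $[0,T]$. Furthermore, the forces generated by the controls are smooth in time and vanish to infinite order at $t=0$. The exception is configuration C3 below, which is restricted to Hooke's law.

Section 2 treats the state equation. After recalling known results in Subsection 2.1, we analyze the linearization in Subsection 2.2 and the dependence on the load in Subsection 2.3. Section 3 treats the control problem, with existence in Subsection 3.1 and optimality conditions in Subsection 3.2.

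## 2 A nonlinear FSI problem

Let $V=H^1_0(\Omega)^d$, $H=L^2(\Omega)^d$, and $L_{\rm f}=L^2(\Omega_{\rm f})$. The pressure is not normalized, since the interface condition determines its mean. We write $(\cdot,\cdot)$ and $(\!(\cdot,\cdot)\!)$ for the $L^2$ products on $\Omega$ and $\Omega\times I$, with a subscript for the phases. A dot denotes $\partial_t$. For $\varphi\in V$, set
$$|\varphi|_{\rm f}=\|\varphi\|_{H^1(\Omega_{\rm f})},\qquad \|\varphi\|_\sharp=\|\varphi\|_H+|\varphi|_{\rm f}.$$
The spaces for states, residuals, and loads are
$$\begin{aligned}
X_u&=\{u\in V\mid u|_{\Omega_{\rm f}}\in W^{2,4},\ u|_{\Omega_{\rm s}}\in W^{2,4}\},& X&=X_u\times W^{1,4}(\Omega_{\rm f}),\\
Y_u&=L^4(\Omega)^d\times W^{3/4,4}(\Gamma_{\rm i})^d,& Y&=Y_u\times W^{1,4}(\Omega_{\rm f}),
\end{aligned}$$
and $Z=L^4(\Omega)^d\times\mathbb R^N$. We identify $(f,b)\in Y_u$ with the functional $\varphi\mapsto(f,\varphi)+\int_{\Gamma_{\rm i}}b\cdot\varphi$ in $V^*$. If a tensor field $\tau$ is $W^{1,4}$ in each phase, then $(\tau,\nabla\,\cdot)\in Y_u$. Since $d<4$, we have $V\subset L^4(\Omega)^d$, and $W^{1,4}$ is an algebra that embeds compactly into the continuous functions.

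The nondegenerate displacements form the open set
$$\mathcal O=\{u\in X_u\mid \eta\text{ is injective and }\det F>0\text{ on }\overline{\Omega}_{\rm f},\ F(\overline\Omega_{\rm s})\subset\mathcal U\}.$$

**Definition 2.1** A *regular solution* for the load $\ell\in C^\infty(\bar I;Z)$ is a pair $(u,p)\in C^\infty(\bar I;X)$ with $u(0)=u_0$ and $\dot u(0)=v_0$ such that, for all $t\in\bar I$, we have $u(t)\in\mathcal O$ and
$$(\rho\ddot u,\varphi)+(\sigma,\nabla\varphi)-(\ell[u],\varphi)=0\quad\forall\varphi\in V,\qquad \det F-1=0\quad\text{in }\Omega_{\rm f}.\tag{2.1}$$

Both coupling conditions are contained in this monolithic formulation. We denote the pair of left-hand sides in (2.1) by $\mathcal N(u,p,\ell)\in C^\infty(\bar I;Y)$.

### 2.1 Known results from the literature

For a Banach space $\mathcal X$, we equip $C^\infty(\bar I;\mathcal X)$ with the norms $\|y\|_n=\|y\|_{C^n(\bar I;\mathcal X)}$. A function is *flat* if it vanishes at $t=0$ with all its derivatives. The flat functions form the closed subspace $C^\infty_\flat(\mathcal X)$. The Landau–Kolmogorov inequalities give
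$$\|y\|_{i+j}\|\tilde y\|_{l+k}\le C\big(\|y\|_{i+j+k}\|\tilde y\|_l+\|y\|_i\|\tilde y\|_{l+j+k}\big).\tag{2.2}$$

A continuous map $P$ is *tame* if every point has a neighborhood on which $\|P(y)\|_n\le C_n(1+\|y\|_{n+s})$ for some $s$ and all $n$. It is *smooth tame* if, in addition, all iterated directional derivatives exist and are tame jointly in the point and the directions.

**Proposition 2.1 (Theorems II.3.1.1 and III.1.1.1 in [11])** *Let $P$ be a smooth tame map from an open subset of a tame Fréchet space into a tame Fréchet space. Assume that $P'(y)$ is bijective for every $y$ and that $(y,k)\mapsto P'(y)^{-1}k$ is continuous and tame. Then $P$ is locally invertible, and its local inverses are smooth tame.*

A space is tame if it is a tame direct summand of a space of Banach-valued sequences with norms $\sum_ke^{nk}\|b_k\|$. Banach spaces and products of tame spaces are tame [11, Section II.1.3]. The space $C^\infty_\flat(\mathcal X)$ is tame for the same reason as in the scalar case. Extension by zero to $t<0$, and Seeley extension [19] with a cutoff beyond $T$, embed it into the smooth periodic functions. A tame left inverse subtracts the Seeley extension of the part on $t\le0$ and restricts to $\bar I$. For periodic functions, one groups the Fourier coefficients into the blocks $e^k\le1+|j|<e^{k+1}$, each measured in $\ell^1$.

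Call a smooth map $\Xi$ between open subsets of Banach spaces *uniformly smooth* if each point has one neighborhood on which every derivative of $\Xi$ is bounded. By the chain rule and (2.2), the map $y\mapsto\Xi\circ y$ is then smooth tame, with
$$\|\Xi\circ y\|_n\le C_n(1+\|y\|_n)\tag{2.3}$$
near any given path. Bounded multilinear maps, operator inversion, and smooth superposition operators on $W^{1,4}$ are uniformly smooth. Hence $\mathcal N$ is smooth tame.

**Proposition 2.2 (see [1, Theorem 10.5] and [5, Chapter IV])** *Let $\omega$ be a smooth bounded domain.*

a) *Let $\mathbb K$ be smooth on $\bar\omega$ and satisfy the Legendre–Hadamard condition. If $\lambda-\operatorname{div}\mathbb K\nabla$ is coercive on $H_0^1$, it is an isomorphism from $W^{2,4}\cap H^1_0$ onto $L^4$.*

b) *Let $\beta>0$ be smooth on $\bar\omega$. Consider the Stokes system*
$$\beta w-\operatorname{div}\big(\nu(\nabla w+\nabla w^T)-\pi\,\mathrm{Id}\big)=f,\qquad\operatorname{div}w=g,$$
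*with traction $b$ on a nonempty union of components of $\partial\omega$ and $w=0$ on the others. For $(f,g,b)\in L^4\times W^{1,4}\times W^{3/4,4}$, it has a unique solution in $W^{2,4}\times W^{1,4}$, which depends continuously on the data.*

We also use Gårding's inequality for continuous coefficients. On Lipschitz domains, we use Korn's second inequality and the fact that the divergence maps $H^1_0$ onto the $L^2$ functions with mean zero.

### 2.2 The linearized problem

Let $\mathcal C$ be the Banach space of coefficients $c=(\mathbb A,\mathbb E,e,a,\mathbb K)$ with entries in $W^{1,4}$. Here $\mathbb A,\mathbb E$ are fourth order tensors on $\Omega_{\rm f}$, $e,a$ are matrices on $\Omega_{\rm f}$, and $\mathbb K$ is a fourth order tensor on $\Omega_{\rm s}$. We require $\mathbb A$ and $\mathbb K$ to be symmetric as maps on $\mathbb R^{d\times d}$. Define $A,E,K\colon V\to V^*$ and $D\colon V\to L_{\rm f}$ by
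$$\begin{aligned}
\langle A\xi,\varphi\rangle&=(\mathbb A\nabla\xi,\nabla\varphi)_{\rm f},&\langle E\xi,\varphi\rangle&=(\mathbb E\nabla\xi,\nabla\varphi)_{\rm f}+(e\xi,\varphi)_{\rm f},\\
\langle K\xi,\varphi\rangle&=(\mathbb K\nabla\xi,\nabla\varphi)_{\rm s},& D\xi&=a:\nabla\xi .
\end{aligned}$$
We study the system
$$\rho\ddot\xi+A\dot\xi+(K+E)\xi-D^*\pi=r\quad\text{in }V^*,\qquad D\xi=g.\tag{2.4}$$
Its left-hand side is the derivative of $\mathcal N$ in the direction $(\xi,\pi)$ if
$$\begin{gathered}
\mathbb A\tau=\sigma_{\rm f}(F,\tau,0),\qquad a=\operatorname{cof}F,\qquad\mathbb K=\Psi''(F),\\
\mathbb E=\partial_F\sigma_{\rm f}(F,\nabla v,p),\qquad e=-\sum_im_i(\nabla h^i_{\rm f})\circ\eta .
\end{gathered}\tag{2.5}$$
This $\mathbb A$ is symmetric, because
$$\mathbb A\tau:\tilde\tau=2\nu\det F\,\operatorname{sym}(\tau F^{-1}):\operatorname{sym}(\tilde\tau F^{-1}).\tag{2.6}$$

For $\varphi\in V$, let $\Theta\varphi\in V$ equal $\varphi$ on $\Omega_{\rm f}$ and be harmonic in $\Omega_{\rm s}$. Then $\Theta$ is a projection with kernel $H^1_0(\Omega_{\rm s})^d$. It is bounded on $X_u$ and satisfies $\|\Theta\varphi\|_V\le C|\varphi|_{\rm f}$. For $\lambda>0$, set
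$$S(w,\pi)=\big(Aw+\lambda1_{\rm f}w+(K+\lambda)(w-\Theta w)-D^*\pi,\ Dw\big).$$
Let $\mathcal C_\lambda$ consist of those $c\in\mathcal C$ for which, with some $\kappa>0$:

1. $\langle A\varphi,\varphi\rangle+\lambda(\varphi,\varphi)_{\rm f}\ge\kappa|\varphi|_{\rm f}^2$ for all $\varphi\in V$;
2. $\langle K\varphi,\varphi\rangle+\lambda\|\varphi\|_H^2\ge\kappa\|\varphi\|_V^2$ for all $\varphi\in H^1_0(\Omega_{\rm s})^d$;
3. $S$ is an isomorphism both from $V\times L_{\rm f}$ onto $V^*\times L_{\rm f}$ and from $X$ onto $Y$.

These conditions are open and do not involve $\mathbb E$ or $e$. Applying the second to $\varphi-\Theta\varphi$ gives, with some $\kappa'>0$,
$$\langle K\varphi,\varphi\rangle\ge\kappa'\|\varphi\|_V^2-C\|\varphi\|_\sharp^2\qquad\forall\varphi\in V.\tag{2.7}$$

**Lemma 2.1** *For $u\in C(\bar I;\mathcal O)$, there is a $\lambda>0$ such that the coefficients $\mathbb A,a,\mathbb K$ in (2.5) satisfy conditions 1–3 for all $t\in\bar I$.*

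*Proof* Condition 1 follows for every $\lambda>0$ from (2.6) and Korn's inequality on the $C^1$ domain $\eta(\Omega_{\rm f})$. Condition 2 follows from (1.2) and Gårding's inequality, with one $\lambda$ for all $t$ by compactness.

The equation $S(w,\pi)=(r,g)$ is triangular. Testing with $H^1_0(\Omega_{\rm s})^d$ gives the Dirichlet problem for $K+\lambda$, which determines $w_0=w-\Theta w$. The functional $r-(K+\lambda)w_0$ then depends only on the fluid part of the test function. What remains is a Stokes problem for $(w|_{\Omega_{\rm f}},\pi)$ with a traction condition on $\Gamma_{\rm i}$.

Both blocks are isomorphisms at the $H^1$ level. For the solid, this is the Lax–Milgram lemma. For the fluid, it follows from condition 1 and the surjectivity of $D$. Indeed, up to the factor $\det F$, the operator $D$ is the divergence on $\eta(\Omega_{\rm f})$, and nonzero flux through $\eta(\Gamma_{\rm i})$ is allowed.

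It remains to treat each block at the $W^{2,4}$ level. Denote the block by $S_0$ and its unknown by $y$. Let $\|y\|_*$ be the $C^1$ norm of the vector field plus, in the fluid, the $C^0$ norm of the pressure. If $\eta$, respectively $\mathbb K$, is smooth, then $S_0$ is an isomorphism by Proposition 2.2. This applies in particular to the operator with coefficients frozen at a point $x_0$. In the fluid, that operator belongs to the linear map $x\mapsto F(x_0)x$. In the solid, it is coercive by Fourier transformation.

Let $\chi$ be a smooth cutoff on whose support the coefficients differ by at most $\varepsilon$ from their values at $x_0$. Their gradients lie in $L^4$, so the product rule gives
$$\|\chi y\|_X\le C_{x_0}\varepsilon\|\chi y\|_X+C_\chi\big(\|S_0y\|_Y+\|y\|_*\big).$$
We choose the supports small and sum over a finite partition of unity to obtain $\|y\|_X\le C(\|S_0y\|_Y+\|y\|_*)$. The last term is compact and $S_0$ is injective. Hence $\|y\|_X\le C\|S_0y\|_Y$.

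Finally, approximate $\eta$ in $W^{2,4}(\Omega_{\rm f})$ and $\mathbb K$ in $W^{1,4}(\Omega_{\rm s})$ by smooth functions. The corresponding blocks are eventually isomorphisms and converge to $S_0$ in operator norm. By the lower bound, their inverses are uniformly bounded. Thus $S_0$ is an isomorphism. □

We now fix a path in $C^\infty(\bar I;\mathcal C_\lambda)$, let $c$ vary near it, and write $\mu_n=1+\|c\|_n$. A family of linear operators $\mathcal T_c$ between spaces of flat functions is a *tame family* if, for some $s$ and all $c$ in some neighborhood of the path,
$$\|\mathcal T_cy\|_n\le C_n\big(\|y\|_{n+s}+\mu_{n+s}\|y\|_s\big)\qquad\text{for all }n\ge0.$$
Sums and compositions of tame families are tame. By (2.2) and (2.3), so is multiplication by a uniformly smooth operator function of $c$ and finitely many of its time derivatives.

**Lemma 2.2** *Let $c\in C^\infty(\bar I;\mathcal C_\lambda)$.*

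a) *If $(\xi,\pi)\in C^\infty(\bar I;V\times L_{\rm f})$ solves (2.4) with $g=0$, $r\in L^1(I;H)$, and $\xi(0)=\dot\xi(0)=0$, then*
$$\|\xi\|_{L^\infty(I;V)}+\|\dot\xi\|_{L^\infty(I;H)}+\|\dot\xi\|_{L^2(I;H^1(\Omega_{\rm f}))}+\Big\|\int_0^t\pi\Big\|_{L^\infty(I;L_{\rm f})}\le C\|r\|_{L^1(I;H)} .$$

b) *For $(r,g)\in C_\flat^\infty(V^*\times L_{\rm f})$, system (2.4) has a unique solution in $C^\infty_\flat(V\times L_{\rm f})$. The solution operators form a tame family.*

*Proof* The fixed path is compact. Hence $\kappa$, $\|S^{-1}\|$, and $\mu_2$ are uniformly controlled in a $\|\cdot\|_2$-neighborhood of it, and so are all constants below.

*Step 1: Transport of the constraint.* Let $Rg$ be the first component of $S^{-1}(0,g)$, so that $DR=\mathrm{id}$. Define invertible operators $U(t)$ on $V$ by
$$\dot U=-R\dot DU,\qquad U(0)=\mathrm{id}.$$
Then $\partial_t(DU)=0$. Therefore $U(t)$ maps $V_0:=\ker D(0)$ onto $\ker D(t)$.

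The generator depends only on fluid values: $\|(R\dot D)^{(j)}\psi\|_V\le C_j\mu_{j+1}|\psi|_{\rm f}$. Gronwall's lemma in both time directions, followed by Leibniz' rule, induction, and (2.2), yields
$$\|U\psi\|_V\simeq\|\psi\|_V,\qquad|U\psi|_{\rm f}\simeq|\psi|_{\rm f},\qquad\|U^{(k)}\psi\|_V\le C_k\mu_k|\psi|_{\rm f}\quad(k\ge1).\tag{2.8}$$
In particular, $\|U\psi-\psi\|_V\le C|\psi|_{\rm f}$, and so $\|\psi\|_\sharp\simeq\|U\psi\|_H+|\psi|_{\rm f}$.

*Step 2: The equation on $V_0$.* Let $g=0$ and write $\xi=U\zeta$ with $\zeta(t)\in V_0$. Testing (2.4) with $U\psi$, $\psi\in V_0$, removes the pressure:
$$M\ddot\zeta+(A_0+A_1)\dot\zeta+(K_0+\Lambda)\zeta=U^*r\quad\text{in }V_0^*,\tag{2.9}$$
where
$$\begin{gathered}
M=U^*\rho U,\qquad A_0=U^*AU,\qquad K_0=U^*KU,\\
A_1=2U^*\rho\dot U,\qquad\Lambda=U^*(\rho\ddot U+A\dot U+EU).
\end{gathered}$$
The operators $M$ and $K_0$ are symmetric. By condition 1, (2.7), and (2.8), there is a $\kappa_0>0$ with
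$$\begin{aligned}
\langle A_0\psi,\psi\rangle&\ge\kappa_0|\psi|_{\rm f}^2-C\|U\psi\|_H^2,\\
\langle K_0\psi,\psi\rangle&\ge\kappa_0\|\psi\|_V^2-C\|\psi\|_\sharp^2,\\
|\langle A_1\psi,\psi\rangle|+|\langle\dot M\psi,\psi\rangle|&\le C\|U\psi\|_H|\psi|_{\rm f}.
\end{aligned}\tag{2.10}$$
Moreover, $\|K_0^{(k)}\|_{V\to V^*}\le C_k\mu_k$. For $k\ge2$, each operator $\mathcal B$ among $M^{(k)}$, $(A_0+A_1)^{(k-1)}$, and $\Lambda^{(k-2)}$ satisfies
$$|\langle\mathcal B\varphi,\psi\rangle|\le C_k\mu_k\|\varphi\|_V\|\psi\|_\sharp .\tag{2.11}$$

*Step 3: Energy estimates.* Let $r$ be flat. Let $\zeta$ be a flat solution of (2.9), or of its Galerkin approximation on a finite dimensional subspace of $V_0$. Then $\omega=\zeta^{(n)}$ satisfies
$$M\ddot\omega+(A_0+A_1+n\dot M)\dot\omega+K_0\omega=\varrho_2-\varrho_1,$$
where
$$\begin{aligned}
\varrho_1&=\sum_{k=2}^n\tbinom nkM^{(k)}\zeta^{(n+2-k)}+\sum_{k=1}^n\tbinom nk(A_0+A_1)^{(k)}\zeta^{(n+1-k)}+(\Lambda\zeta)^{(n)},\\
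\varrho_2&=(U^*r)^{(n)}-\sum_{k=1}^n\tbinom nkK_0^{(k)}\zeta^{(n-k)}.
\end{aligned}$$
Set
$$\beta_n=\|(U^*r)^{(n+1)}\|_{V^*}+\sum_{j\le n}\mu_{n+2-j}\|\zeta^{(j)}\|_V .$$
By (2.11) and the bound for $K_0^{(k)}$, we have $|\langle\varrho_1,\psi\rangle|\le C_n\beta_n\|\psi\|_\sharp$ and $\|\dot\varrho_2\|_{V^*}\le C_n\beta_n$. Testing with $\dot\omega$ and integrating the $\varrho_2$ term by parts gives
$$\begin{aligned}
&\tfrac12\langle M\dot\omega,\dot\omega\rangle(t)+\tfrac12\langle K_0\omega,\omega\rangle(t)+\int_0^t\langle A_0\dot\omega,\dot\omega\rangle\\
&\quad=\langle\varrho_2,\omega\rangle(t)+\int_0^t\Big(\tfrac12\langle\dot K_0\omega,\omega\rangle-\big\langle(A_1+(n-\tfrac12)\dot M)\dot\omega,\dot\omega\big\rangle-\langle\varrho_1,\dot\omega\rangle-\langle\dot\varrho_2,\omega\rangle\Big).
\end{aligned}$$
We use (2.10) together with
$$\|\varrho_2(t)\|_{V^*}^2\le C_n\int_0^t\beta_n^2,\qquad\|\omega(t)\|_\sharp^2\le2\int_0^t\|\omega\|_\sharp\|\dot\omega\|_\sharp .$$
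Every error term contains at most one factor $|\dot\omega|_{\rm f}$, which Young's inequality absorbs. For $\mathcal E=\|U\dot\omega\|_H^2+\|\omega\|_V^2$, we obtain
$$\mathcal E(t)+\int_0^t|\dot\omega|_{\rm f}^2\le C_n\int_0^t(\mathcal E+\beta_n^2).\tag{2.12}$$
The term $j=n$ in $\beta_n$ has the bounded coefficient $\mu_2$. Gronwall's lemma therefore gives
$$\|\zeta^{(n)}\|_0\le C_n\Big(\|U^*r\|_{n+1}+\sum_{j<n}\mu_{n+2-j}\|\zeta\|_j\Big).$$
By induction and (2.2),
$$\|\zeta\|_n\le C_n\big(\|U^*r\|_{n+1}+\mu_{n+2}\|U^*r\|_1\big).\tag{2.13}$$

*Step 4: Proof of a).* Repeat Step 3 with $n=0$, but estimate the source directly by $\|r\|_H\|U\dot\zeta\|_H$. This uses only $\zeta(0)=\dot\zeta(0)=0$. The right-hand side of (2.12) becomes $C\int_0^t(\mathcal E+\|r\|_H\mathcal E^{1/2})$. Gronwall's lemma and (2.8) give the bounds for $\xi$. For $\varpi=\int_0^t\pi$, integration of (2.4) yields
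$$D^*\varpi=\rho\dot\xi+\int_0^t\big(A\dot\xi+(K+E)\xi-r+\dot D^*\varpi\big).$$
Applying $R^*$ and Gronwall's lemma bounds $\varpi$.

*Step 5: Proof of b).* Uniqueness follows from a). Subtracting $Rg$ from $\xi$ reduces the problem to $g=0$ and changes the data by a tame family.

On any finite dimensional subspace of $V_0$, the form $M$ is positive definite. The Galerkin equations thus have a smooth flat solution, which satisfies (2.13). Along an increasing sequence of subspaces with dense union, a subsequence converges weakly in every $H^n(I;V_0)$. The limit is a flat solution $\zeta$ of (2.9) and satisfies (2.13).

Set $\xi=U\zeta$. The residual $\varrho=\rho\ddot\xi+A\dot\xi+(K+E)\xi-r$ vanishes on $\ker D$, which contains $\varphi-RD\varphi$ for every $\varphi\in V$. Hence $\varrho=D^*\pi$ with $\pi=R^*\varrho$. By (2.8) and (2.13), each operation in this construction is a tame family. □

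The next result recovers spatial regularity. Its unknown combines the velocity of the fluid with the displacement of the solid.

**Theorem 2.1** *Let $c\in C^\infty(\bar I;\mathcal C_\lambda)$ and $(r,g)\in C^\infty_\flat(Y)$. Then the solution of (2.4) lies in $C^\infty_\flat(X)$, and the solution operators $C^\infty_\flat(Y)\to C^\infty_\flat(X)$ form a tame family.*

*Proof* Let $(\xi,\pi)$ be given by Lemma 2.2 b), and set $w=\Theta\dot\xi+\xi-\Theta\xi$. Then
$$w=\dot\xi\ \text{ on }\Omega_{\rm f},\qquad w-\Theta w=\xi-\Theta\xi,\qquad\Theta\xi=\Theta\int_0^tw .\tag{2.14}$$
We have $E\xi=E\Theta\xi$ and $Dw=\dot g-\dot D\Theta\xi$. Therefore (2.4) implies
$$(w,\pi)=y_0-\mathcal G\int_0^tw,\tag{2.15}$$
where
$$y_0=S^{-1}\big(r-\rho\ddot\xi+\lambda(1_{\rm f}\dot\xi+\xi-\Theta\xi),\ \dot g\big),\qquad\mathcal G\varphi=S^{-1}\big((K+E)\Theta\varphi,\ \dot D\Theta\varphi\big).$$
Since $V\subset L^4(\Omega)^d$, Lemma 2.2 b) shows that $(r,g)\mapsto y_0$ is a tame family with values in $C^\infty_\flat(X)$.

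By condition 3, $\mathcal G(t)$ is bounded both from $V$ to $V\times L_{\rm f}$ and from $X_u$ to $X$, with $\|\mathcal G\|_k\le C_k\mu_{k+1}$. The first component of (2.15) is thus a linear ordinary differential equation for $\int_0^tw$ with zero initial value. It is uniquely solvable both in $V$ and in $X_u$, so the two solutions coincide. Hence $(w,\pi)\in C^\infty_\flat(X)$.

Gronwall's lemma gives $\|(w,\pi)\|_0\le C\|y_0\|_0$ in $X$. For $n\ge1$, Leibniz' rule gives
$$\|(w,\pi)\|_n\le C_n\Big(\|y_0\|_n+\|w\|_{n-1}+\sum_{k=1}^n\mu_{k+1}\|w\|_{n-k}\Big).$$
By induction and (2.2), $\|(w,\pi)\|_n\le C_n(\|y_0\|_n+\mu_{n+1}\|y_0\|_0)$. Finally, (2.14) recovers $\xi$ from $w$. □

### 2.3 Smooth dependence on the load

**Theorem 2.2** *Let $T>0$ and the initial data be given.*

a) *Each load has at most one regular solution.*

b) *Let $\bar y=(\bar u,\bar p)$ be a regular solution for $\bar\ell$. Then there are a neighborhood $\mathcal V$ of zero in $C^\infty_\flat(Z)$ and a smooth tame map $\mathcal S\colon\mathcal V\to C^\infty_\flat(X)$ such that $\bar y+\mathcal S(\delta)$ is the regular solution for $\bar\ell+\delta$. The derivative $\mathcal S'(0)\delta$ solves (2.4) with the coefficients (2.5) of $(\bar y,\bar\ell)$, with $r=\delta[\bar u]$ and $g=0$.*

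*Proof* a) Suppose the displacements of two regular solutions agree on a maximal interval $[0,t_0]$ with $0\le t_0<T$. Then their velocities also agree at $t_0$. For $t$ near $t_0$, the segment between the displacements lies in $\mathcal O$. The difference of the solutions solves (2.4) with $r=g=0$, where the coefficients (2.5) are averaged over the segment between the solutions.

At $t_0$, the averaged $\mathbb A,a,\mathbb K$ are those of the common displacement. By Lemma 2.1 and openness, the averaged coefficients lie in some $\mathcal C_\lambda$ on an interval $[t_0,t_0+\varepsilon]$. Lemma 2.2 a) shows that the difference vanishes there, a contradiction. Thus the displacements agree on $\bar I$. The pressures agree because $D^*$ is injective.

b) Consider
$$P(y,\delta)=\big(\mathcal N(\bar y+y,\bar\ell+\delta),\ \delta\big)$$
on the open set of those $(y,\delta)\in C^\infty_\flat(X\times Z)$ for which the displacement of $\bar y+y$ stays in $\mathcal O$. The first component has the same Taylor series at $t=0$ as $\mathcal N(\bar y,\bar\ell)=0$. So $P$ is a smooth tame map into $C^\infty_\flat(Y\times Z)$ with $P(0,0)=0$.

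Its derivative is triangular. The diagonal entries are the identity and the operator $L_c$ on the left of (2.4), where $c$ depends tamely on $(y,\delta)$ through (2.5). By Lemma 2.1 and Theorem 2.1, the derivative is bijective at every point, and the inverses satisfy tame estimates near every point. Their joint continuity follows from these estimates and the identity
$$L_c^{-1}-L_{\tilde c}^{-1}=L_c^{-1}(L_{\tilde c}-L_c)L_{\tilde c}^{-1}.$$
Proposition 2.1 applies, and we define $\mathcal S(\delta)$ as the first component of $P^{-1}(0,\delta)$. Differentiating $\mathcal N(\bar y+\mathcal S(\delta),\bar\ell+\delta)=0$ identifies $\mathcal S'(0)$. □

*Remark 2.1* Suppose $\mathrm{Id}\in\mathcal U$, $\Psi'(\mathrm{Id})=0$, and $u_0=v_0=0$. Then zero is a regular solution for the zero load. Hence, for every $T$, all sufficiently small flat loads have regular solutions. An arbitrary flat load $\ell$ has a flat regular solution on a short interval. Indeed, if $\chi$ is a cutoff equal to one near zero, then $\chi(t/\varepsilon)\ell\to0$ in $C^\infty_\flat(Z)$ as $\varepsilon\to0$.

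## 3 Optimal control problem

We fix $v_{\rm d}\in C^\infty(\bar I\times\mathbb R^d)^d$, $u_{\rm d}\in L^2(I;L^2(\Omega_{\rm s})^d)$, and a background load $\ell_0\in C^\infty(\bar I;Z)$.

### 3.1 Existence of solutions

We consider three configurations, modeled on the two in [9]. Each provides a control space $Q$ and a continuous linear operator $B\colon Q\to C^\infty_\flat(Z)$. The set $Q_{\rm ad}\subset Q$ is defined by the componentwise bounds $q_a\le q\le q_b$ with constants $q_a<q_b$. We write $(k*q)(t)=\int_0^tk(t-s)q(s)\,ds$.

**Configuration C1** (control distributed in space). Let $Q=(L^4(\Omega)^d)^N$, and let the bounds be finite. Given $g^i_{\rm f},g^i_{\rm s}\in C^\infty_\flat(\mathbb R)$, set
$$g^i=g^i_{\rm f}1_{\rm f}+g^i_{\rm s}1_{\rm s},\qquad Bq=\Big(\sum_ig^iq^i,\ 0\Big).$$

**Configuration C2** (time-dependent control of actuators with smooth response). Let $Q=L^2(I)^N$, with possibly infinite bounds. Given impulse responses $k^i\in C^\infty_\flat(\mathbb R)$ and profiles $h^i_{\rm s}\in L^4(\Omega_{\rm s})^d$, extended by zero, set
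$$m_i=k^i*q^i,\qquad Bq=\Big(\sum_im_ih^i_{\rm s},\ m\Big).$$

**Configuration C3** (direct time-dependent control of a linearly elastic solid). Let $Q=L^2(I)^N$, with possibly infinite bounds. Let $\Psi(F)=\frac12\mathbb K(F-\mathrm{Id}):(F-\mathrm{Id})$ with constant $\mathbb K$ and $\mathcal U=\mathbb R^{d\times d}$. The control force is $\sum_iq^ih^i_{\rm s}$ with $h^i_{\rm s}\in C_c^\infty(\Omega_{\rm s})^d$.

This force is not smooth in time, but it can be reduced to one that is. Let $w^i$ be the smooth solution on $\mathbb R^d$, given by Fourier transformation, of
$$\rho_{\rm s}\ddot w^i=\operatorname{div}\mathbb K\nabla w^i,\qquad w^i(0)=0,\qquad\rho_{\rm s}\dot w^i(0)=h^i_{\rm s}.$$
Choose $\chi\in C_c^\infty(\Omega_{\rm s})$ equal to one near the supports of the $h^i_{\rm s}$, and set
$$\Phi q=\sum_i(\chi w^i)*q^i,\qquad \tilde k^i=(\rho_{\rm s}\partial_t^2-\operatorname{div}\mathbb K\nabla)(\chi w^i).$$
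Then $\Phi\colon Q\to H^2(I;X_u)$ is bounded, $\Phi q$ has zero initial data and vanishes near $\overline\Omega_{\rm f}$, and
$$(\rho_{\rm s}\partial_t^2-\operatorname{div}\mathbb K\nabla)\Phi q=\sum_iq^ih^i_{\rm s}+\sum_i\tilde k^i*q^i .$$
The function $\tilde k^i$ is supported in $\operatorname{supp}\nabla\chi$, whereas all $\partial_t^nw^i(0)$ are supported in $\operatorname{supp}h^i_{\rm s}$. Hence $\tilde k^i$ is flat. We set $Bq=(-\sum_i\tilde k^i*q^i,0)$. Then $(u,p)$ solves the controlled system if and only if $(u-\Phi q,p)$ solves (1.1) with the load $\ell_0+Bq$.

In C1 and C2, we put $\Phi=0$. In all three configurations, define
$$Q_{\rm reg}=\{q\in Q\mid \ell_0+Bq\text{ has a regular solution }(\tilde u,p)\}.$$
For $q\in Q_{\rm reg}$, the *regular state* is $G(q)=(u(q),p(q)):=(\tilde u+\Phi q,p)$. In C3, changing $\chi$ changes $\Phi q$ by a smooth flat function, so neither $Q_{\rm reg}$ nor $G$ depends on $\chi$. The coefficients (2.5) are the same for $u$ and $\tilde u$, and in particular they are smooth in time.

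With $j(q)=J(q,u(q))$, the control problem reads
$$\min_{q\in Q_{\rm ad}\cap Q_{\rm reg}}j(q).\tag{3.1}$$
A control variation $\delta q$ produces the force
$$\delta f=\sum_ig^i\delta q^i\ \ \text{(C1)},\qquad\delta f=\sum_i(k^i*\delta q^i)h^i\ \ \text{(C2)},\qquad\delta f=\sum_i\delta q^ih^i_{\rm s}\ \ \text{(C3)},\tag{3.2}$$
where $h^i=1_{\rm f}\,h^i_{\rm f}\circ\eta+h^i_{\rm s}$.

**Lemma 3.1** *In all three configurations, $Q_{\rm reg}$ is open in $Q$, and $G\colon Q_{\rm reg}\to C^1(\bar I;X)$ and $j$ are infinitely Fréchet differentiable. The pair $(\xi,\pi)=G'(q)\delta q$ satisfies $\xi\in H^2(I;V)$ and $\xi(0)=\dot\xi(0)=0$, and it solves (2.4) with $r=\delta f$ and $g=0$.*

*Proof* Apply Theorem 2.2 at the load $\ell_0+Bq$. For small $\delta q$, it gives
$$G(q+\delta q)=G(q)+\mathcal S(B\delta q)+\Phi\delta q .$$
This proves openness and the formula for $G'$, and it shows that all directional derivatives of $G$ are jointly continuous. Between Banach spaces, joint continuity of the derivative of order $n+1$ bounds its operator norm locally. The derivative of order $n$ is then locally Lipschitz in operator norm. Thus $G$ is smooth in the Fréchet sense. So is $j$, because $J$ is smooth on $Q\times C^1(\bar I;X_u)$. □

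**Theorem 3.1**

a) *In C2 and C3, every weak accumulation point of a minimizing sequence that lies in $Q_{\rm reg}$ solves (3.1). In particular, a solution exists if $Q_{\rm ad}\subset Q_{\rm reg}$.*

b) *Let $0\in Q_{\rm ad}\cap Q_{\rm reg}$. In all three configurations, (3.1) has a solution if $\alpha$ is sufficiently large or $|q_a|+|q_b|$ is sufficiently small.*

*Proof* Minimizing sequences are bounded in $Q$, and $Q_{\rm ad}$ is weakly closed. Let $q_k\rightharpoonup\bar q$ be a minimizing sequence.

a) By the Arzelà–Ascoli theorem, $Bq_k\to B\bar q$ in $C^\infty_\flat(Z)$ and $\Phi q_k\to\Phi\bar q$ in $C(\bar I;H)$. If $\bar q\in Q_{\rm reg}$, Theorem 2.2 gives convergence of the tracking terms. Weak lower semicontinuity of the norm completes the argument.

b) Let $y^0=(u^0,p^0)$ be the uncontrolled state, and let $\mathcal S$ be the corresponding map from Theorem 2.2. Choose $\varepsilon>0$ so small that $B$ maps the ball $\|q\|_Q\le\varepsilon$ into a neighborhood of zero on which $\mathcal S$ satisfies its tame estimates. We also require that $\|\mathcal S(Bq)\|_0$ is at most half the distance from $u^0(\bar I)$ to $X_u\setminus\mathcal O$ on this ball.

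We may assume $j(q_k)\le j(0)$, and hence $\|q_k\|_{L^2}^2\le2j(0)/\alpha$, where $j(0)$ does not depend on $\alpha$. In C1, we also have $\|q\|_{L^4}^2\le\|q\|_{L^\infty}\|q\|_{L^2}$. Under either hypothesis, the $q_k$ therefore lie in the ball, and so does $\bar q$. For C2 and C3, part a) applies.

For C1, the tame estimates bound the states in every $C^n(\bar I;X)$. By compactness, a subsequence converges with all time derivatives, uniformly in time, in $C^1$ on each phase for $u$ and in $C^0$ for $p$. It also converges weakly in $X$ at each time. The limit belongs to $C^\infty(\bar I;X)$, and its displacement stays in $\mathcal O$ by the choice of $\varepsilon$. We can pass to the limit in (2.1), so the limit is $G(\bar q)$ by Theorem 2.2 a). Thus $j(\bar q)\le\liminf j(q_k)$. □

### 3.2 Necessary optimality conditions

From here on, no smallness assumption is made. Since $Q_{\rm reg}$ is open and $Q_{\rm ad}$ is convex, every local solution $\bar q$ of (3.1) satisfies
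$$j'(\bar q)(q-\bar q)\ge0\qquad\forall q\in Q_{\rm ad}.\tag{3.3}$$

#### 3.2.1 Discussion of the adjoint equation

Fix $q\in Q_{\rm reg}$, its state, and the coefficients (2.5). The derivative of the tracking terms in a direction $\xi$ is $(\!(r_0,\xi)\!)+(\!(r_1,\dot\xi)\!)$, where
$$r_1=\gamma_{\rm f}1_{\rm f}\big(v-v_{\rm d}(t,\eta)\big),\qquad r_0=\gamma_{\rm s}1_{\rm s}(u-u_{\rm d})-\nabla v_{\rm d}(t,\eta)^Tr_1 .$$
The adjoint unknowns are a velocity $z^v$ on $\Omega$ and a pressure $z^p$ on $\Omega_{\rm f}$. They determine the adjoint stress
$$z^\sigma(t)=\begin{cases}\displaystyle\sigma_{\rm f}(F,\nabla z^v,z^p)+\int_t^T\big(\mathbb E^T\nabla z^v-z^p\,\partial_t\operatorname{cof}F\big)\,ds&\text{in }\Omega_{\rm f},\\[2mm]
\displaystyle\int_t^T\Psi''(F)\nabla z^v\,ds&\text{in }\Omega_{\rm s}.\end{cases}$$
The adjoint system is
$$\begin{gathered}
-(\!(\rho\,\partial_tz^v,\varphi)\!)+(\!(z^\sigma,\nabla\varphi)\!)=\Big(\!\!\Big(r_1+\int_t^T(r_0-1_{\rm f}e^Tz^v)\,ds,\ \varphi\Big)\!\!\Big)\quad\forall\varphi\in L^2(I;V),\\
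\operatorname{cof}F:\nabla z^v=0\ \text{ in }\Omega_{\rm f}\times I,\qquad z^v(T)=0 .
\end{gathered}\tag{3.4}$$
This is a monolithic FSI problem running backward in time. Its fluid stress is the original one plus a memory term caused by the motion of the domain. Its solid obeys the tangent elasticity law of the state. At an undeformed, unstressed state of rest, it is the linear Stokes–elasticity system with time reversed, as in [9].

Write $\varphi=\dot\xi$ with $\xi(0)=0$. By Fubini's theorem, the first line of (3.4) is equivalent to
$$-(\!(\rho\dot\xi,\partial_tz^v)\!)+\int_I\langle A\dot\xi+(K+E)\xi,z^v\rangle\,dt-(\!(z^p,\partial_t(D\xi))\!)_{\rm f}=(\!(r_0,\xi)\!)+(\!(r_1,\dot\xi)\!)\tag{3.5}$$
for all $\xi\in H^1(I;V)$ with $\xi(0)=0$.

#### 3.2.2 Existence and regularity for the adjoint equation

**Theorem 3.2** *For every $q\in Q_{\rm reg}$, system (3.4) has a unique solution with*
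$$z^v\in L^\infty(I;V)\cap W^{1,\infty}(I;H),\qquad z^v|_{\Omega_{\rm f}}\in H^1(I;H^1(\Omega_{\rm f})^d),\qquad z^p\in L^\infty(I;L_{\rm f}).$$
*These norms are bounded by $C\big(\|r_0\|_{L^1(I;H)}+\|r_1\|_{W^{1,1}(I;H)}\big)$, where $C$ depends on the coefficients (2.5). The traces of $z^v$ from the two phases agree in $L^\infty(I;H^{1/2}(\Gamma_{\rm i})^d)$, and those of $z^\sigma n$ agree in $L^\infty(I;H^{-1/2}(\Gamma_{\rm i})^d)$.*

*Proof* The right-hand side of (3.5) equals $(\!(r_0-\dot r_1,\xi)\!)+(r_1(T),\xi(T))$. Approximate $r_0-\dot r_1$ in $L^1(I;H)$ by smooth functions with compact support, and add $r_1(T)$ times smooth probability densities concentrating at $T$. This gives $\varrho_k\in C_c^\infty(I;H)$ such that $(\!(\varrho_k,\xi)\!)$ converges to that right-hand side and
$$\|\varrho_k\|_{L^1(I;H)}\le C\big(\|r_0\|_{L^1(I;H)}+\|r_1\|_{W^{1,1}(I;H)}\big).$$
Consider
$$\rho\ddot z_k-\partial_t(Az_k)+(K+E^*)z_k-D^*\pi_k=\varrho_k,\qquad Dz_k=0.\tag{3.6}$$
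Under $t\mapsto T-t$, this becomes (2.4) with the coefficients
$$\big(\mathbb A,\ \mathbb E^T-\dot{\mathbb A},\ e^T,\ a,\ \mathbb K\big)(T-t).$$
They lie in $\mathcal C_\lambda$, because that set places no condition on the second and third entries. Lemma 2.2 b) provides a smooth solution that vanishes to infinite order at $T$. By Lemma 2.2 a), $z_k$ and $z_k^p=\int_t^T\pi_k$ satisfy the asserted bound uniformly in $k$.

Test (3.6) with $\xi$ and integrate by parts in time. Since $A$ and $K$ are symmetric, $(z_k,z_k^p)$ satisfies (3.5) with right-hand side $(\!(\varrho_k,\xi)\!)$. A weak-$*$ limit $(z^v,z^p)$ of a subsequence satisfies (3.5), $Dz^v=0$, $z^v(T)=0$, and the bound.

For uniqueness, let $(z^v,z^p)$ be any solution in the stated class. Let $(\xi,\pi)\in H^2(I;V)\times L^2(I;L_{\rm f})$ solve (2.4) with $\xi(0)=\dot\xi(0)=0$. Testing (2.4) with $z^v$ and comparing with (3.5) gives
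$$(\!(r_0,\xi)\!)+(\!(r_1,\dot\xi)\!)=\int_I\langle r,z^v\rangle\,dt-(\!(z^p,\dot g)\!)_{\rm f}.\tag{3.7}$$
By Lemma 2.2 b), we may prescribe $(r,g)\in C^\infty_\flat(H\times L_{\rm f})$ arbitrarily. Hence (3.7) determines $z^v$ and $z^p$.

The traces of $z^v$ agree because $z^v(t)\in V$. By (3.4), both $z^\sigma$ and its distributional divergence on the whole of $\Omega$ belong to $L^\infty(I;L^2(\Omega))$. Thus the normal traces of $z^\sigma$ from both phases exist and agree. □

**Lemma 3.2** *For $q\in Q_{\rm reg}$ and $\delta q\in Q$, with $\delta f$ from (3.2),*
$$j'(q)\delta q=(\!(\delta f,z^v)\!)+\alpha(q,\delta q)_{L^2}.$$

*Proof* By Lemma 3.1, the derivative of the tracking terms is the left-hand side of (3.7) with $(\xi,\pi)=G'(q)\delta q$. For this pair, $r=\delta f$ and $g=0$. □

#### 3.2.3 Control distributed in space (Configuration C1)

Let $\mathrm P(r)=\max(q_a,\min(q_b,r))$, applied componentwise.

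**Theorem 3.3** *Let $\bar q$ be a local solution of (3.1) in configuration C1. Then:*

1. *The state $(\bar u,\bar p)$ solves (2.1) with the load $\ell_0+B\bar q$.*
2. *The adjoint system (3.4) along this state has a unique solution $(\bar z^v,\bar z^p)$ with the regularity of Theorem 3.2.*
3. *For $i=1,\dots,N$,*
$$\bar q^i=\mathrm P\Big(-\frac1\alpha\int_Ig^i(t,\cdot)\,\bar z^v(t,\cdot)\,dt\Big).$$

*In particular, $\bar q^i|_{\Omega_{\rm f}}\in H^1(\Omega_{\rm f})^d$ and $\bar q^i|_{\Omega_{\rm s}}\in H^1(\Omega_{\rm s})^d$.*

*Proof* The first two statements follow from the definition of $G$ and Theorem 3.2. By Lemma 3.2, inequality (3.3) reads
$$\sum_i\Big(\alpha\bar q^i+\int_Ig^i\bar z^v\,dt,\ q^i-\bar q^i\Big)\ge0\qquad\forall q\in Q_{\rm ad}.$$
The usual pointwise argument [21, Section 2.8] gives the projection formula. Since $\bar z^v\in L^\infty(I;V)$, the argument of $\mathrm P$ is in $H^1$ on each phase. The Lipschitz function $\mathrm P$ preserves this regularity. □

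#### 3.2.4 Time-dependent control (Configurations C2 and C3)

**Theorem 3.4** *Let $\bar q$ be a local solution of (3.1) in configuration C2 or C3. Then:*

1. *The pair $(\bar u-\Phi\bar q,\bar p)$ solves (2.1) with the load $\ell_0+B\bar q$.*
2. *The adjoint system (3.4) along $(\bar u,\bar p)$ has a unique solution $(\bar z^v,\bar z^p)$ with the regularity of Theorem 3.2.*
3. *For $i=1,\dots,N$,*
$$\begin{aligned}
\bar q^i(t)&=\mathrm P\Big(-\frac1\alpha\int_t^Tk^i(s-t)\,\big(h^i(s),\bar z^v(s)\big)\,ds\Big)&&\text{in C2},\\
\bar q^i(t)&=\mathrm P\Big(-\frac1\alpha\big(h^i_{\rm s},\bar z^v(t)\big)_{\rm s}\Big)&&\text{in C3}.
\end{aligned}$$

*In both cases, $\bar q\in W^{1,\infty}(I)^N$.*

*Proof* We argue as for Theorem 3.3, using Fubini's theorem for the convolution in C2. In C2, the argument of $\mathrm P$ is Lipschitz because $k^i$ is smooth and $(h^i,\bar z^v)$ is bounded. In C3, it is Lipschitz because $\bar z^v\in W^{1,\infty}(I;H)$. □

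*Remark 3.1* The same adjoint gives the gradient for stiffness estimation. In the situation of Remark 2.1, fix a flat load and replace $\Psi$ by $\vartheta(x)\Psi$, where $\vartheta\in W^{1,4}(\Omega_{\rm s})$ is positive on $\overline\Omega_{\rm s}$. The proofs of Section 2 are unchanged, since $\vartheta\Psi''$ satisfies (1.2). By Remark 2.1 and uniqueness, regular solutions are flat, and hence so is $\Psi'(F)$. We may therefore add $\vartheta$ as a Banach space variable of the map $P$ in Theorem 2.2. The coefficients $\vartheta$ with a regular solution form an open set, on which the state depends smoothly on $\vartheta$. By (3.7), the derivative of the tracking terms in the direction $\delta\vartheta$ is $-(\!(\delta\vartheta\,\Psi'(F),\nabla z^v)\!)_{\rm s}$.
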